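\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Global and Dimension-Free Convergence of\\ Score Operator Newton Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
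Score operator Newton transport builds a map from a source distribution to a target by repeatedly inverting one linear elliptic operator. Its convergence theorem is local: the source score must lie in an unquantified neighborhood of the target score. We remove this restriction on $\R^d$, for smooth confining targets that need not be log-concave, by shifting the operator by a scalar during the first steps. If the two scores are within H\"older distance $R\geq 1$, accuracy $\eps$ is reached after $O(R^3+\log\log(1/\eps))$ linear solves. With logarithmically many solves per shifted step, the number of composed maps drops to $O(R^2+\log\log(1/\eps))$. The order $R^2$ is optimal among compositions of maps with bounded distortion. No constant depends on the dimension.
\end{abstract}

\section{Introduction}
In Bayesian computation, a target distribution is often accessible only through its \emph{score}, the gradient of its log-density. One way to sample it is to compute a map that pushes a simple source distribution forward to the target. Such maps are usually assembled from many small deformations, so it matters how many deformations are needed and how hard each one is to find.

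\citet{csm} proposed a construction in which each deformation costs one linear PDE solve. Their score operator Newton (SCONE) method linearizes the pushforward of scores at the target score $q$, and it inverts the same operator $\cL(q)$ at every step. Their main result (Theorem 3) is set on a bounded domain. It states that the transported scores converge to $q$ in a H\"older norm if the source score $p$ lies in a sufficiently small neighborhood of $q$. The size of that neighborhood is not estimated, and the argument gives a linear rate. They leave safeguards against divergence to future work.

This paper gives a global and quantitative theory on $\R^d$. We replace $\cL(q)$ by $\cL(q)-\lambda_n$, where the scalar $\lambda_n$ decreases linearly in $n$ and is then switched off. The resulting guarantees have the following features.
\begin{itemize}
\item They are \emph{global}. For every $R\geq1$ and every source with $\|p-q\|_{s,\gamma}\leq R$, it suffices to take $O(R^3)$ shifted steps of one solve each (Theorem~\ref{thm:global}). Without the shift, even the first step can fail to be invertible (Proposition~\ref{prop:sharp}).
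\item The final rate is \emph{quadratic}. After the shifted steps, $k$ steps of the original method leave an error of at most $2^{-2^k}$.
\item They are \emph{dimension-free}. The step counts, the basin of the original method and its quadratic constant depend only on the H\"older indices and on three bounds for the target, which may be multimodal.
\item A refined step attains the \emph{optimal order in $R$}. It needs $O(R^2)$ shifted steps and $O(R^2\log 2R)$ solves, while any composition of maps with bounded distortion may need $\Omega(R^2)$ factors.
\end{itemize}

The proof has three parts. An exact formula for the residual after one step shows that no derivative is lost. A Schauder estimate in the Frobenius norm controls the log-determinant in that formula uniformly in $d$. Finally, a two-point maximum principle shows that the shifted steps contract a modulus of continuity, however large the residual is.

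\section{Score matching on the whole space}
Let the source $\mu$ and the target $\nu$ be probability measures on $\R^d$ with positive densities $\rho^\mu$ and $\rho^\nu\propto e^{-V}$. Their scores are $p=\nabla\log\rho^\mu$ and $q=-\nabla V$. We write
\[
f=\log(\rho^\mu/\rho^\nu),\qquad r=\nabla f=p-q .
\]

\textbf{Score operator:} Following \citet{csm}, for a $C^2$ diffeomorphism $S$ we denote by $\cG(p,S)$ the score of the pushforward $S_\sharp\mu$:
\begin{equation}\label{eq:G}
\cG(p,S)\circ S=(\nabla S)^{-\top}\big(p-\nabla\log|\det\nabla S|\big).
\end{equation}
A probability density is determined by its score, so $\cG(p,T)=q$ if and only if $T_\sharp\mu=\nu$. The linearization of $v\mapsto\cG(q,\Id+v)$ at zero is $-\cL(q)$, where $\cL(q)v=\nabla(\nabla\cdot v+q\cdot v)$. On a gradient field $v=\nabla\phi$,
\begin{equation}\label{eq:L}
\cL(q)v=\nabla\cP\phi=\cP v-\nabla^2V\,v,\qquad \cP:=\Delta-\nabla V\cdot\nabla .
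\end{equation}

\textbf{Exact residual:} Let $v=\nabla\phi$, and suppose that $S=\Id+v$ is a diffeomorphism with $I+\nabla v>0$. Let $f^+$ be the log-density of $S_\sharp\mu$ with respect to $\nu$. A change of variables gives $f^+\circ S=f-\log\det(I+\nabla v)+V\circ S-V$. Equivalently,
\begin{align}
f^+\circ S&=f-\cP\phi+Q(v),\label{eq:exact}\\
Q(v)&:=\big[\tr\nabla v-\log\det(I+\nabla v)\big]+\big[V\circ S-V-\nabla V\cdot v\big].\notag
\end{align}

\begin{remark}[No loss of derivatives]
Differentiating $\cG(p,S)$ with respect to $S$ costs a derivative of $p$. Formula \eqref{eq:exact} avoids this differentiation. Its remainder $Q(v)$ is of second order in $v$ and does not involve $f$.
\end{remark}

\section{Reaching a zero of the score residual from any source}
\subsection{The shifted SCONE method}
A SCONE step pushes the current distribution forward by $\Id+v$, with $v=\cL(q)^{-1}r$. Given a shift $\lambda\geq0$, we use instead
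\begin{equation}\label{eq:shift}
v=(\cL(q)-\lambda)^{-1}r .
\end{equation}
The inverse always denotes the unique bounded gradient solution, which Theorem~\ref{thm:schauder} provides. By \eqref{eq:L}, computing it amounts to solving one scalar elliptic equation.

The step can be refined by $m$ sweeps with the same operator. Put $W(v)=Q(v)+\frac\lambda2|v|^2$ and define
\begin{equation}\label{eq:sweep}
v^{(0)}=0,\qquad v^{(j+1)}=(\cL(q)-\lambda)^{-1}\big(r+\nabla W(v^{(j)})\big),\qquad v=v^{(m)} .
\end{equation}
The case $m=1$ is \eqref{eq:shift}. The field $\nabla W(v)$ depends on the target only through $q$ and $\nabla q$.

\subsection{The algorithm}
\begin{algorithm}[ht]
\caption{Shifted SCONE transport}\label{alg}
\begin{algorithmic}
\State Input: scores $p,q$, a slope $a>0$, an integer $N\geq 0$, sweep counts $m_0,\dots,m_{N-1}$
\State $T_0\gets\Id$, \ $p_0\gets p$
\For{$n=0,1,2,\dots$}
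\State \textbf{if} $n<N$ \textbf{then} $\lambda_n\gets1+a(N-n)$ \textbf{else} $\lambda_n\gets0$, $m_n\gets1$
\State $v_n\gets$ the output of \eqref{eq:sweep} with $r=p_n-q$, $\lambda=\lambda_n$, $m=m_n$
\State $T_{n+1}\gets(\Id+v_n)\circ T_n$, \ $p_{n+1}\gets\cG(p_n,\Id+v_n)$
\EndFor
\end{algorithmic}
\end{algorithm}

From step $N$ onward, Algorithm~\ref{alg} is the original SCONE iteration.

\textbf{Complexity:} We count linear solves and composed maps. Under the hypotheses of Theorem~\ref{thm:global}, score accuracy $\eps<1/2$ takes $N+\lceil\log_2\log_2(1/\eps)\rceil$ maps. One may take $N=O(R^3)$ with one solve per map, or $N=O(R^2)$ with $O(\log 2R)$ solves for each of the first $N$ maps.

\subsection{Related work}
Damped Newton methods for the periodic Monge--Amp\`ere equation converge globally \citep{lr,sak}. They work on the torus and update the coefficients of the linearized operator at each step. \citet{chewi} precondition a Wasserstein gradient flow by $\cP^{-1}$ and obtain global rates in continuous time. \citet{li} prove global and locally quadratic convergence of a Fisher--Rao Newton method in which each stage refits a whole flow model. To our knowledge, none of these works bounds, independently of $d$, the number of elliptic solves needed to construct a transport.

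Dimension-free Lipschitz transports onto log-Lipschitz perturbations are known to exist. See \citet{fms} and \citet{ce} for the heat flow map of \citet{km}, and \citet{gw} for the optimal map. Higher regularity of transports on $\R^d$ is studied by \citet{steph} and \citet{cp}. Those maps are defined by continuous flows or nonlinear equations. Our subject is the convergence of a discrete scheme made of linear solves.

Several of our tools are borrowed. The shift is the classical device of Levenberg--Marquardt regularization and pseudo-transient continuation \citep{kk}. For $\lambda>0$, a fixed point of \eqref{eq:sweep} satisfies the optimality condition for a step of size $1/\lambda$ in the scheme of \citet{jko}. Exact steps of that scheme obey Lipschitz and modulus of continuity estimates \citep{fs,cs}, and \citet{ce} prove gradient decay for the continuous flow with nonconvex $V$. Lemma~\ref{lem:comp} is a counterpart of these estimates that tolerates the error of our steps. It combines the doubling argument of \citet{il} with a concave modulus in the manner of \citet{eberle}. The proof of Theorem~\ref{thm:schauder} follows the semigroup method of \citet{lunardi}. Schauder estimates in the Hilbert--Schmidt norm go back to \citet{pz}.

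\section{Convergence proof}
Fix an integer $s\geq0$ and $\gamma\in(0,1)$. Vectors carry the Euclidean norm. Matrices such as $\nabla v$ carry the \emph{Frobenius} norm, with one exception: $\nabla^2V$ always carries the \emph{operator} norm.

\begin{definition}[H\"older norm at scale $\ell$]
For a scalar, vector or matrix field $F$ on $\R^d$, let $|D^jF(x)|$ be the supremum of $|\partial_{u_1}\cdots\partial_{u_j}F(x)|$ over unit vectors $u_i$. Let $[F]_\gamma=\sup_{x\neq y}|F(x)-F(y)|/|x-y|^\gamma$. For $0<\ell\leq1$, set
\[
\|F\|_{k;\ell}=\sum_{j=0}^k\ell^j\|D^jF\|_\infty+\ell^{k+\gamma}[D^kF]_\gamma .
\]
This is nondecreasing in $\ell$. At $\ell=1$ it is the usual norm $\|F\|_{k,\gamma}$.
\end{definition}

\begin{assumption}\label{ass}
There are $\kappa,\beta>0$ and $M\geq0$ such that $\|\nabla^2V\|_{s+1,\gamma}\leq\beta$ and
\[
(\nabla V(x)-\nabla V(y))\cdot(x-y)\geq\kappa|x-y|^2-M|x-y|\qquad\text{for all }x,y\in\R^d .
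\]
\end{assumption}

The assumption is in force throughout this section. A constant is \emph{structural} if it depends only on $\kappa,M,\beta,s,\gamma$, and so not on $d$. The letter $C$ denotes structural constants.

\begin{remark}[Comparison of hypotheses]
The inequality holds when $V$ is a strongly convex function plus a Lipschitz one. We require two more derivatives of $q$ than the statement of Theorem 3 in \citet{csm}; Corollary~\ref{cor} does without them. Smooth log-densities on the closure of a smooth bounded domain can be extended to $\R^d$ with standard Gaussian tails, and our results apply to the extensions. We do not claim that the resulting map preserves the domain.
\end{remark}

We use three elementary rules, for $k\leq s+2$. By scaling, it suffices to check them at $\ell=1$. There they follow from the product rule, the chain rule and the Landau--Kolmogorov inequality on lines, none of which involves $d$.
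\begin{enumerate}
\item[(H1)] $\|F\|_{k;\ell}\leq C\sum_{j\leq k+1}\ell^j\|D^jF\|_\infty$. Also $\|FG\|_{k;\ell}\leq C\|F\|_{k;\ell}\|G\|_{k;\ell}$ for any bilinear product with $|FG|\leq|F||G|$.
\item[(H2)] If $\|w\|_{s+2;\ell}\leq\ell/2$, then $S=\Id+w$ is a diffeomorphism and $\|F\circ S^{\pm1}\|_{k;\ell}\leq C\|F\|_{k;\ell}$.
\item[(H3)] $\|F\|_{s;\ell}\leq\eps\|F\|_{s+2;\ell}+C_\eps\|F\|_\infty$ for every $\eps>0$.
\end{enumerate}

Next we fix a modulus of continuity and the slope of the shifts. Put $b_0=M+1$, $b_1=b_0e^{2b_0^2/\kappa}$ and
\[
\psi(t)=t+b_1(1-e^{-b_0t}),\qquad a=\min\Big\{1,\frac{\kappa}{2\psi'(0)}\Big\}.
\]
On $[0,\infty)$, $\psi$ is concave, $\psi'\geq1$, and $t\leq\psi(t)\leq\psi'(0)t$. Treating $t\leq2b_0/\kappa$ and $t\geq 2b_0/\kappa$ separately, we get
\begin{equation}\label{eq:psi}
2\psi''+(M-\kappa t)\psi'\leq M-\kappa t-b_1e^{-b_0t}\leq-1-\kappa t/2\leq-1-a\psi .
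\end{equation}

Let $P_t$ be the Markov semigroup of the Langevin diffusion with generator $\cP$. We need two known estimates. For bounded continuous vector-valued $F$ and Lipschitz scalar $h$, the functions $P_tF$ and $P_th$ are $C^1$ for $t>0$, and
\begin{align}
\|\nabla P_tF\|_\infty&\leq C(1+t^{-1/2})\|F\|_\infty,\label{eq:smooth}\\
\|\nabla P_th\|_\infty&\leq Ce^{-at}\|\nabla h\|_\infty.\label{eq:decay}
\end{align}
The first is the reverse Poincar\'e inequality $|\nabla P_tF_i|^2\leq(\beta+\frac1{2t})P_t(F_i^2)$, valid when $\nabla^2V\geq-\beta I$ \citep[Theorem 4.7.2]{bgl}, summed over the components $F_i$. The second comes from reflection coupling \citep{eberle}. Until two coupled copies meet, their distance $\varrho_t$ has drift at most $M-\kappa\varrho_t$ and quadratic variation $8t$. Hence \eqref{eq:psi} gives $\mathbb E\psi(\varrho_t)\leq e^{-at}\psi(\varrho_0)$.

\subsection{The linear problem}
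Given $\lambda\geq0$, we write
\[
\Lambda=\max\{1,\lambda\},\qquad\ell=\Lambda^{-1/2},\qquad\|v\|_*=\ell^{-1}\|v\|_\infty+\|\nabla v\|_{s+1;\ell}.
\]
Note that $\|v\|_{s+2;\ell}\leq\ell\|v\|_*$.

\begin{theorem}[Dimension-free Schauder estimate]\label{thm:schauder}
Let $\lambda\geq0$, and let $r=\nabla f$ satisfy $\|r\|_{s;\ell}<\infty$. Exactly one bounded $C^2$ gradient field solves $(\cL(q)-\lambda)v=r$, and it satisfies
\[
\|v\|_*\leq C\ell\,\|r\|_{s;\ell}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: derivatives of the semigroup.} Let $0<t\leq1$, and let $h\in C^1_b$ be scalar. Differentiating the diffusion in its starting point gives the Duhamel formula
\[
\nabla P_th=P_t\nabla h-\int_0^tP_{t-\sigma}(\nabla^2V\,\nabla P_\sigma h)\,d\sigma .
\]
By \eqref{eq:smooth} and \eqref{eq:decay}, it follows that $\|\nabla^2P_th\|_\infty\leq Ct^{-1/2}\|\nabla h\|_\infty$. For a unit vector $u$, the same formula gives
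\[
\partial_uP_th=P_{t/2}(\partial_uP_{t/2}h)-\int_{t/2}^tP_{t-\sigma}(u\cdot\nabla^2V\,\nabla P_\sigma h)\,d\sigma .
\]
The functions in parentheses are scalar and in $C_b^1$, with gradients bounded by $Ct^{-1/2}\|\nabla h\|_\infty$. Applying the Hessian bound to them yields $\|D\nabla^2P_th\|_\infty\leq Ct^{-1}\|\nabla h\|_\infty$. If $h$ is only bounded and continuous, write $P_th=P_{t/2}P_{t/2}h$. By \eqref{eq:smooth}, both bounds then hold with $t^{-1/2}\|h\|_\infty$ in place of $\|\nabla h\|_\infty$.

Now let $h$ be bounded and $\gamma$-H\"older. The function $x\mapsto\inf_y\{h(y)+[h]_\gamma t^{(\gamma-1)/2}|x-y|\}$ is $[h]_\gamma t^{(\gamma-1)/2}$-Lipschitz and lies within $[h]_\gamma t^{\gamma/2}$ of $h$. A fine mollification $h_1$ of it has the same Lipschitz bound and lies within $2[h]_\gamma t^{\gamma/2}$ of $h$. Splitting $h=h_1+(h-h_1)$ gives
\begin{equation}\label{eq:semi}
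\|\nabla^2P_th\|_\infty\leq Ct^{\gamma/2-1}[h]_\gamma,\qquad\|D\nabla^2P_th\|_\infty\leq Ct^{(\gamma-3)/2}[h]_\gamma .
\end{equation}
For $t\geq1$, both left sides are at most $C\|h\|_\infty$, because $P_t=P_1P_{t-1}$.

\emph{Step 2: the resolvent.} Suppose that $w\in C^2$ and $h=(\Lambda-\cP)w$ are bounded. By It\^o's formula, $w=\int_0^\infty e^{-\Lambda t}P_th\,dt$. We claim that
\begin{equation}\label{eq:res}
\|\nabla w\|_\infty\leq C\ell\|h\|_\infty\ \ (w\text{ vector-valued}),\qquad\|\nabla^2w\|_{0;\ell}\leq C\|h\|_{0;\ell}\ \ (w\text{ scalar}).
\end{equation}
Integrating \eqref{eq:smooth} gives the first bound. Integrating \eqref{eq:semi} gives $\|\nabla^2w\|_\infty\leq C\|h\|_{0;\ell}$, which also controls increments of $\nabla^2w$ over distances larger than $\ell$. For $\varrho=|x-y|\leq\ell$,
\[
|\nabla^2w(x)-\nabla^2w(y)|\leq C[h]_\gamma\Big(\int_0^{\varrho^2}t^{\frac\gamma2-1}dt+\varrho\int_{\varrho^2}^1t^{\frac{\gamma-3}2}dt\Big)+C\varrho\|h\|_\infty\leq C\Big(\frac\varrho\ell\Big)^\gamma\|h\|_{0;\ell}.
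\]

\emph{Step 3: existence and uniqueness.} Subtract a constant so that $\int f\,d\nu=0$, and put $\phi=-\int_0^\infty e^{-\lambda t}P_tf\,dt$. By \eqref{eq:decay} and the invariance of $\nu$, the integral converges locally uniformly, and $v=\nabla\phi$ satisfies $\|v\|_\infty\leq C\ell^2\|r\|_\infty$. We have $(\cP-\lambda)\phi=f$ in distributions. Interior elliptic regularity gives $\phi\in C^{s+3,\gamma}_{\rm loc}$, so $v$ is a solution. If a bounded field $\nabla\chi$ solves the homogeneous equation, then $\cP\chi-\lambda\chi$ is constant. Hence $\nabla P_t\chi=e^{\lambda t}\nabla\chi$, and \eqref{eq:decay} forces $\nabla\chi=0$.

\emph{Step 4: the estimate.} Normalize $\|r\|_{s;\ell}=1$. By \eqref{eq:L}, $(\Lambda-\cP)v=-r-\nabla^2V\,v+(\Lambda-\lambda)v$, where $0\leq\Lambda-\lambda\leq1$. So \eqref{eq:res} gives $\|\nabla v\|_\infty\leq C\ell$, and therefore $\|v\|_{0;\ell}\leq C\ell^2$.

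Suppose that $\|v\|_{k;\ell}\leq C\ell^2$ for some $k\leq s$. Take unit vectors $u_0,\dots,u_k$, write $\partial_I=\prod_{i\in I}\partial_{u_i}$, and let $w=\partial_{u_0}\cdots\partial_{u_k}\phi$. Then $w$ is bounded, and
\[
(\Lambda-\cP)w=-\partial_{u_0}\cdots\partial_{u_k}f+(\Lambda-\lambda)w-\sum_{\emptyset\neq I\subseteq\{0,\dots,k\}}\nabla\partial_IV\cdot\partial_{I^c}v .
\]
By (H1), the right side has norm $\|\cdot\|_{0;\ell}$ at most $C\ell^{-k}$. Since $\nabla^2w=\partial_{u_0}\cdots\partial_{u_k}\nabla v$, \eqref{eq:res} gives $\ell^{k+1}\|D^{k+1}\nabla v\|_{0;\ell}\leq C\ell$. Together with the bounds from the earlier stages, this implies $\|v\|_{k+1;\ell}\leq C\ell^2$. Induction up to $k=s$ proves the theorem.
\end{proof}

\subsection{One step, and local quadratic convergence}

\begin{lemma}[One step]\label{lem:step}
There is a structural $\delta_0>0$ with the following property. Let $\lambda\geq0$, $m\geq1$ and $\delta:=\ell\|r\|_{s;\ell}\leq\delta_0$. Let $v$ be given by \eqref{eq:sweep}, and put
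\[
S=\Id+v,\qquad z=-\lambda v,\qquad e=W(v^{(m)})-W(v^{(m-1)}).
\]
Then $S$ is a diffeomorphism, and the new residual $r^+=\cG(p,S)-q$ satisfies
\begin{gather}
\|v\|_*\leq C\delta\leq\tfrac12,\qquad\|z\|_{s+2;\ell}\leq C\|r\|_{s;\ell},\qquad\|e\|_{s+1;\ell}\leq C2^{-m}\delta^2,\label{eq:sizes}\\
r^+=z\circ S^{-1}+\nabla(e\circ S^{-1}),\label{eq:rplus}\\
\|r^+\|_{s;\ell}\leq C\|z\|_{s;\ell}+C\delta\|r\|_{s;\ell}.\label{eq:rbound}
\end{gather}
\end{lemma}

\begin{proof}
We first show that, for gradient fields with $\|v\|_*$ and $\|w\|_*$ below a structural constant,
\begin{equation}\label{eq:W}
\|W(v)-W(w)\|_{s+1;\ell}\leq C(\|v\|_*+\|w\|_*)\|v-w\|_* .
\end{equation}
The first bracket in $Q(v)$ equals $\sum_{k\geq2}(-1)^k\tr\big((\nabla v)^k\big)/k$. The Frobenius norm satisfies $|XY|\leq|X||Y|$ and $|\tr XY|\leq|X||Y|$. By (H1), the $k$th term therefore contributes at most $C^k(\|v\|_*+\|w\|_*)^{k-1}\|v-w\|_*$, and these bounds are summable. The second bracket contributes
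\[
\int_0^1\!\!\int_0^1(v-w)\cdot\big(\nabla^2V\circ(\Id+\sigma w_t)\big)w_t\,d\sigma\,dt,\qquad w_t=w+t(v-w),
\]
which is bounded by (H1) and (H2). The last contribution is $\frac\lambda2(v+w)\cdot(v-w)$, which is bounded by (H1) since $\lambda\ell^2\leq1$. This proves \eqref{eq:W}.

Theorem~\ref{thm:schauder} gives $\|v^{(1)}\|_*\leq C_0\delta$ with $C_0$ structural. As long as the sweeps stay in the ball of radius $2C_0\delta$, it also gives
\[
\|v^{(j+1)}-v^{(j)}\|_*\leq C\|W(v^{(j)})-W(v^{(j-1)})\|_{s+1;\ell}\leq C\delta\|v^{(j)}-v^{(j-1)}\|_* .
\]
For small $\delta_0$ the last factor $C\delta$ is at most $1/2$, so the sweeps never leave that ball. Now \eqref{eq:sizes} follows, using \eqref{eq:W} for $e$. By (H2), $S$ is a diffeomorphism.

The last sweep says that $r-\cL(q)v=z-\nabla W(v^{(m-1)})$. Also $\nabla Q(v)=\nabla W(v)+(\nabla v)z$. Differentiating \eqref{eq:exact} thus gives
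\[
(I+\nabla v)(r^+\circ S)=(I+\nabla v)z+\nabla e,
\]
which is \eqref{eq:rplus}. Finally, \eqref{eq:rbound} follows from \eqref{eq:sizes}, \eqref{eq:rplus} and (H2).
\end{proof}

From now on, a subscript $n$ marks the quantities belonging to step $n$. In particular, $r_n=p_n-q=\nabla f_n$.

\begin{theorem}[Quadratic convergence of the original method]\label{thm:local}
There is a structural $\theta>0$ such that, if $\|p-q\|_{s,\gamma}\leq\theta$, then Algorithm~\ref{alg} with $N=0$ is well defined and
\[
\|p_{n+1}-q\|_{s,\gamma}\leq C\|p_n-q\|_{s,\gamma}^2,\qquad\|p_n-q\|_{s,\gamma}\leq2^{-2^n}.
\]
Moreover $\|T_n-T\|_{s+2,\gamma}\leq C2^{-2^n}$ for a diffeomorphism $T$ with $T_\sharp\mu=\nu$ and $\|T-\Id\|_{s+2,\gamma}\leq C\|p-q\|_{s,\gamma}$.
\end{theorem}

\begin{proof}
Here $\ell=1$ and $z=0$, so \eqref{eq:rbound} is the quadratic inequality. For small $\theta\leq1/2$, induction gives $\|r_n\|_{s,\gamma}\leq2^{1-2^n}\|r_0\|_{s,\gamma}\leq\delta_0$. As long as $\|T_n-\Id\|_{s+2,\gamma}\leq1/2$, (H2) and \eqref{eq:sizes} give
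\[
\|T_{n+1}-T_n\|_{s+2,\gamma}=\|v_n\circ T_n\|_{s+2,\gamma}\leq C\|r_n\|_{s,\gamma}.
\]
These increments sum to at most $C\|r_0\|_{s,\gamma}$, which is below $1/2$ after decreasing $\theta$. So the condition persists, and $T_n$ converges to a diffeomorphism $T$ with the stated bounds. Passing to the limit in \eqref{eq:G}, with $\cG(p,T_n)=p_n$, gives $\cG(p,T)=q$.
\end{proof}

\subsection{Global convergence}
Let $\lambda\geq1$ and $\tau=1/\lambda$. For a scalar function $g$, define
\begin{align*}
\cF_0(g)&=g-\tau\cP g,\\
\cF_1(g)&=\cF_0(g)-W(-\tau\nabla g)\\
&=g+\log\det(I-\tau\nabla^2g)-V\circ(\Id-\tau\nabla g)+V-\tfrac\tau2|\nabla g|^2,\\
\cH_tg(y)&=\sup_{w\in\R^d}\big\{g(y+w)-|w|^2/(2t)\big\}.
\end{align*}
We say that $g$ \emph{has modulus} $\Omega$ if $g(x)-g(y)\leq\Omega(|x-y|)$ for all $x,y$, and we allow $\Omega(0)>0$. The Hopf--Lax transform $\cH_tg$ is a supremum of translates of $g$, up to additive constants. It therefore inherits every modulus of $g$.

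In the setting of Lemma~\ref{lem:step}, write $z=\nabla g$. By \eqref{eq:sweep}, we can choose the additive constant in $g$ so that $\cF_0(g)=f+W(v^{(m-1)})$. Since $\tau|\nabla^2g|\leq1/2$, the function $g-|\cdot-S(x)|^2/(2\tau)$ is concave, and its critical point is $x$. Thus $(\cH_\tau g)\circ S=g-\frac\tau2|\nabla g|^2$. Combining this with \eqref{eq:exact}, we obtain
\begin{alignat}{3}
\cF_1(g)&=f-e,\qquad&f^+&=\cH_\tau g+e\circ S^{-1}&\qquad&\text{for every }m,\label{eq:multi}\\
\cF_0(g)&=f,&f^+&=(g+Q(v))\circ S^{-1}&&\text{for }m=1.\label{eq:single}
\end{alignat}
The next lemma shows that solving either equation for $g$ contracts the modulus $\psi$ and erases a small bounded error.

\begin{lemma}[Two-point maximum principle]\label{lem:comp}
Let $A>0$, and let $g\in C^2$ be Lipschitz with $\tau\|\nabla^2g\|_\infty\leq1/2$. Let $h$ be either $\cF_0(g)$ or $\cF_1(g)$. If $h$ has modulus $(1+a\tau)A\psi+\tau A$, then $g$ has modulus $A\psi$.
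\end{lemma}

\begin{proof}
For $\sigma>0$, put $\Psi(t)=A\psi(t)+\sigma t^2$ and $Z=\sup_{x,y}\{g(x)-g(y)-\Psi(|x-y|)\}$. This supremum is finite because $g$ is Lipschitz. It suffices to show that $Z\leq C\sigma$ and let $\sigma\to0$. We may assume $Z>0$.

For $\eps>0$, let $(x,y)$ maximize $g(x)-g(y)-\Psi(|x-y|)-\eps|x|^2$. As $\eps\to0$ with everything else fixed, the maximum tends to $Z$. Hence $\eps|x|^2\to0$, and $t=|x-y|$ is bounded and eventually nonzero. Put $u=(x-y)/t$, $\xi=\Psi'(t)u$, $X=\nabla^2g(x)$ and $Y=\nabla^2g(y)$. The first variation, and the second variations along $(w,w)$ for $w\in\R^d$ and along $(u,-u)$, give
\begin{gather*}
\nabla g(y)=\xi,\qquad\nabla g(x)=\xi+2\eps x,\\
X-Y-2\eps I\leq0,\qquad u\cdot(X-Y-2\eps I)u\leq4\Psi''(t).
\end{gather*}
Since $\nabla V$ grows at most linearly, replacing $\nabla g(x)$ by $\xi$ changes $h(x)$ by $O(\eps|x|(1+|x|))=o(1)$. In the case $h=\cF_1(g)$ we therefore have
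\begin{multline*}
g(x)-g(y)-\big(h(x)-h(y)\big)=\tau\tr\big(\Theta(X-Y)\big)\\
-\tau\int_0^1\xi\cdot\big(\nabla V(x-\zeta\tau\xi)-\nabla V(y-\zeta\tau\xi)\big)d\zeta+o(1),
\end{multline*}
where $\Theta=\int_0^1(I-\tau Y-\zeta\tau(X-Y))^{-1}d\zeta$. In the case $h=\cF_0(g)$, the same identity holds with $\Theta=I$ and without the translation by $\zeta\tau\xi$.

In both cases $\frac12I\leq\Theta\leq2I$. As $X-Y-2\eps I\leq0$,
\[
\tr\big(\Theta(X-Y)\big)\leq\tfrac12u\cdot(X-Y-2\eps I)u+4d\eps\leq2\Psi''(t)+o(1).
\]
By Assumption~\ref{ass}, the integrand is at least $(\kappa t-M)\Psi'(t)$. By \eqref{eq:psi},
\[
2\Psi''+(M-\kappa t)\Psi'\leq-A(1+a\psi)+\sigma(4+2Mt-2\kappa t^2)\leq-A(1+a\psi)+C\sigma .
\]
The modulus of $h$ now gives $g(x)-g(y)\leq A\psi(t)+C\sigma+o(1)$. Hence $Z\leq C\sigma$.
\end{proof}

We can now prove the main result. Its hypothesis on $R$ holds in particular for $R=\max\{1,\|p-q\|_{s,\gamma}\}$.

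\begin{theorem}[Global construction of transport]\label{thm:global}
There is a structural $K$ with the following property. Let $R\geq1$, and let $\mu$ be any source with $\|p-q\|_{s;1/R}\leq R$. Run Algorithm~\ref{alg} with the slope $a$ fixed above and with either
\begin{enumerate}
\item[(a)] $N\geq KR^3$ and $m_n=1$ for all $n$, or
\item[(b)] $N\geq KR^2$ and $m_n=\lceil\log_2\lambda_n\rceil$ for $n<N$.
\end{enumerate}
Then every step is well defined and has $\|\nabla v_n\|_\infty\leq1/2$. There is a diffeomorphism $T$ with $T_\sharp\mu=\nu$ such that, for all $k\geq0$,
\begin{gather*}
\|p_{N+k}-q\|_{s,\gamma}\leq2^{-2^k},\qquad\|T_{N+k}-T\|_\infty\leq C2^{-2^k},\\
\|T_{N+k}-T\|_{s+2,\gamma}\leq C^{N+1}2^{-2^k}.
\end{gather*}
\end{theorem}

\begin{proof}
We choose structural constants in the following order: $C_1\geq1$ and $C_2$ large, then $\eta\leq1$ small, then $K$ large. Let $\alpha=1/3$ in case (a) and $\alpha=1/2$ in case (b). For $0\leq n\leq N$, put
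\[
\Lambda_n=1+a(N-n),\qquad\tau_n=\Lambda_n^{-1},\qquad\ell_n=\Lambda_n^{-1/2},\qquad A_n=\eta\Lambda_n^\alpha .
\]
Thus $\Lambda_n=\lambda_n$ for $n<N$. Since $\Lambda_{n-1}=(1+a\tau_n)\Lambda_n$,
\begin{equation}\label{eq:env}
A_{n-1}\leq(1+a\tau_n)A_n\leq2A_n,\qquad\tau_{n-1}A_{n-1}\leq\tau_nA_n .
\end{equation}
For large $K$ we have $\ell_0\leq1/R$ and $A_0\geq4R$. Consider the statements
\[
(\mathrm I_n)\quad\|r_n\|_{s;\ell_n}\leq C_1A_n,\qquad\qquad(\mathrm{II}_n)\quad g_n\text{ has modulus }A_n\psi .
\]
We prove them in the order $(\mathrm I_0),(\mathrm{II}_0),(\mathrm I_1),\dots,(\mathrm{II}_{N-1}),(\mathrm I_N)$. Statement $(\mathrm I_0)$ holds by hypothesis. Statement $(\mathrm I_n)$ implies $\delta_n\leq C_1\eta\leq\delta_0$, so that Lemma~\ref{lem:step} applies to step $n$.

\emph{Step 1: $(\mathrm I_n)$ and $(\mathrm{II}_n)$ imply $(\mathrm I_{n+1})$.} By $(\mathrm{II}_n)$, $\|z_n\|_\infty\leq\psi'(0)A_n$. The norms at scales $\ell_n$ and $\ell_{n+1}$ differ by a factor of at most $2^{s+1}$. So \eqref{eq:rbound}, \eqref{eq:sizes} and (H3), with a small structural $\eps$, give
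\[
\|r_{n+1}\|_{s;\ell_{n+1}}\leq C'A_n+\big(\tfrac18+C'\delta_n\big)\|r_n\|_{s;\ell_n},
\]
where $C'$ is structural and independent of $C_1$. Take $C_1\geq4C'$ and $\eta\leq1/(8C'C_1)$. The right side is then at most $C_1A_n/2\leq C_1A_{n+1}$. From here on, $C$ may depend on $C_1$.

\emph{Step 2: $(\mathrm{II}_n)$ in case (b).} Let $j\leq n$. By \eqref{eq:sizes} and $A_j\geq\eta$, we have $\|e_j\|_\infty\leq C\eta^2\tau_j\leq\tau_jA_j/4$ for small $\eta$. For $n\geq1$, \eqref{eq:multi} gives
\[
\cF_1(g_n)=\cH_{\tau_{n-1}}g_{n-1}+e_{n-1}\circ S_{n-1}^{-1}-e_n .
\]
By $(\mathrm{II}_{n-1})$ and \eqref{eq:env}, this function has modulus $(1+a\tau_n)A_n\psi+\tau_nA_n$. The same holds for $n=0$, because $\cF_1(g_0)=f_0-e_0$ and $f_0$ is $R$-Lipschitz. Lemma~\ref{lem:comp} gives $(\mathrm{II}_n)$.

\emph{Step 3: a Hessian bound in case (a).} With one sweep, we also need the smoothing accumulated over earlier steps. Let $B_n=\|\nabla z_n\|_\infty$. We claim that $(\mathrm I_0),\dots,(\mathrm I_n)$ imply, for $n<N$,
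\begin{equation}\label{eq:B}
B_n\leq C_2A_n\omega_n,\qquad\omega_n:=\lambda_n^{1/3}+\Big(\frac{\lambda_n}{n+1}\Big)^{1/2}.
\end{equation}
Let $J_j=\int_0^\infty e^{-t}P_{\tau_jt}\,dt$, and put $z_{-1}=r_0$ and $B_{-1}=0$. By \eqref{eq:L} and \eqref{eq:shift}, $z_j-\tau_j\cP z_j=r_j-\tau_j\nabla^2V\,z_j$. Therefore
\begin{equation}\label{eq:rec}
z_j=J_j(z_{j-1}+E_j),\qquad E_j:=r_j-z_{j-1}-\tau_j\nabla^2V\,z_j .
\end{equation}
To bound $E_j$, consider any step up to $n$ and drop its index. By \eqref{eq:sizes}, $|z|\leq CA$ and $|D\nabla v|\leq CA$. Also $|v|\leq C\tau A$ and $|\nabla v|\leq\tau B$. Differentiating $e=W(v)$ gives
\[
|\nabla e|\leq2|\nabla v||D\nabla v|+C|v|+\lambda|\nabla v||v|\leq C\tau A(1+B).
\]
Moreover $|z\circ S^{-1}-z|\leq B\|v\|_\infty$. With \eqref{eq:rplus} and \eqref{eq:env}, this yields
\begin{equation}\label{eq:E}
\|E_j\|_\infty\leq C\tau_jA_j(1+B_{j-1}),\qquad0\leq j\leq n .
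\end{equation}

We prove \eqref{eq:B} by induction on $n$. Write $\lambda=\lambda_n$ and $k=\min\{n+1,\lfloor\lambda^{1/3}\rfloor\}$. Then $\lambda\leq\lambda_j\leq2\lambda$ for $\max\{0,n-k\}\leq j\leq n$. Iterating \eqref{eq:rec},
\[
z_n=J_n\cdots J_{n-k+1}z_{n-k}+\sum_{i=1}^kJ_n\cdots J_{n-i+1}E_{n-i+1}.
\]
A product of $i$ of these operators equals $\mathbb EP_\Gamma$ for a random time $\Gamma\geq\Gamma_i/(2\lambda)$, where $\Gamma_i$ is a sum of $i$ independent standard exponential variables. We have $\mathbb E\Gamma_i^{-1/2}\leq Ci^{-1/2}$ and $i\leq\lambda$. So \eqref{eq:smooth} gives $\|\nabla J_n\cdots J_{n-i+1}F\|_\infty\leq C(\lambda/i)^{1/2}\|F\|_\infty$. Since $\|z_{n-k}\|_\infty\leq CA_n$, we get from \eqref{eq:E}
\[
B_n\leq CA_n\Big((\lambda/k)^{1/2}+\sum_{i=1}^k(\lambda i)^{-1/2}(1+B_{n-i})\Big).
\]
Here $(\lambda/k)^{1/2}\leq2\omega_n$ and $\sum_{i\leq k}(\lambda i)^{-1/2}\leq2\leq2\omega_n$. By the induction hypothesis,
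\[
\sum_{i=1}^k\frac{B_{n-i}}{(\lambda i)^{1/2}}\leq CC_2A_n\Big(\lambda^{-1/6}k^{1/2}+\sum_{i=1}^n\frac1{\sqrt{i(n+1-i)}}\Big)\leq CC_2A_n\leq CC_2\eta\,\omega_n .
\]
Thus $B_n\leq C''(1+C_2\eta)A_n\omega_n$, with $C''$ independent of $C_2$ and $\eta$. Taking $C_2=2C''$ and $\eta\leq1/C_2$ proves \eqref{eq:B}. From here on, $C$ may depend on $C_2$.

\emph{Step 4: $(\mathrm{II}_n)$ in case (a).} Suppose first that $n<\lambda_0^{1/3}$. For large $K$ we have $\lambda_n\geq\lambda_0/2$, and hence $R\leq A_n/2$. Also $\sum_{j<n}\omega_j\leq3\lambda_0^{2/3}$. Each $J_j$ is a contraction in the supremum norm, so \eqref{eq:B}, \eqref{eq:rec} and \eqref{eq:E} give
\[
\|z_n\|_\infty\leq R+\frac{CA_n}{\lambda_0}\big(\lambda_0^{1/3}+A_0\lambda_0^{2/3}\big)\leq\Big(\frac12+C\lambda_0^{-2/3}+C\eta\Big)A_n\leq A_n
\]
for small $\eta$ and large $K$. Since $\psi(t)\geq t$, this implies $(\mathrm{II}_n)$.

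Suppose now that $n\geq\lambda_0^{1/3}$. In this paragraph, symbols without an index refer to step $n-1$. By \eqref{eq:B}, $B\leq C\eta\lambda^{2/3}$. The point $x=S^{-1}(y)$ satisfies $x-y=\tau\nabla g(x)$, and the supremum defining $\cH_{2\tau}g(y)$ is attained at some $|w|\leq2\tau\|z\|_\infty$. Taylor expansion at $y$ shows that $g\circ S^{-1}$ and $\cH_{2\tau}g$ each differ from $g+\tau|\nabla g|^2$ by at most $C\tau^2A^2B$. Furthermore $|Q(v)|\leq|\nabla v|^2+\beta|v|^2\leq C\tau^2(B^2+A^2)$. By \eqref{eq:single},
\[
\|f_n-\cH_{2\tau}g\|_\infty\leq C\tau^2(B^2+A^2+A^2B)\leq C\eta^2\lambda^{-2/3}=C\eta\,\tau A\leq\tau A/2
\]
for small $\eta$. By $(\mathrm{II}_{n-1})$ and \eqref{eq:env}, the function $\cF_0(g_n)=f_n$ has modulus $(1+a\tau_n)A_n\psi+\tau_nA_n$. Lemma~\ref{lem:comp} gives $(\mathrm{II}_n)$.

\emph{Step 5: conclusion.} Since $\ell_N=1$ and $A_N=\eta$, statement $(\mathrm I_N)$ reads $\|p_N-q\|_{s,\gamma}\leq C_1\eta$. Take $\eta\leq\theta/C_1$. Theorem~\ref{thm:local} applies to the source $(T_N)_\sharp\mu$, and gives maps $U_k$ that converge to a transport $U$. Set $T=U\circ T_N$. Then $T_{N+k}-T=(U_k-U)\circ T_N$, and the stated bounds follow. The last one uses (H2) $N$ times.
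\end{proof}

\section{Examples and sharpness}
\textbf{Multimodal targets:} The structural constants deteriorate as $M$ grows. For a Gaussian source this can be avoided by exchanging the roles of the two measures. The operator to be inverted is then a shifted Ornstein--Uhlenbeck operator, and Assumption~\ref{ass} is not needed for $\nu$.

\begin{corollary}\label{cor}
Let $\mu=\mathcal N(0,I_d)$, and let $\nu$ be any target with $\|p-q\|_{0;1/R}\leq R$ for some $R\geq1$. For $0<\eps<1/4$, there is a composition $U$ of at most $C(R^2+\log\log(1/\eps))$ gradient maps, each with Jacobian between $\frac23I$ and $2I$, such that $\|\cG(p,U)-q\|_\infty\leq\eps$. The constant $C$ depends only on $\gamma$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:global}(b) with source $\nu$ and target $\mu$, taking $s=0$, $\kappa=\beta=1$, $M=0$ and $N=\lceil KR^2\rceil$. Let $n=N+k$ and $U=T_n^{-1}$. Each factor $(\Id+v_j)^{-1}$ is the gradient of a Legendre transform and has the stated Jacobian bounds. The log-density of $\nu$ with respect to $U_\sharp\mu$ is $f_n\circ T_n$. Its gradient is at most $(3/2)^{N+k}2^{-2^k}$, which is below $\eps$ for some $k\leq C\log(N+\log(1/\eps))$.
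\end{proof}

For example, let $\nu$ be any mixture of Gaussians $\mathcal N(y,I_d)$ with centers $|y|\leq b$, where $b\geq1$. Then $q(x)+x$ is the conditional mean of the center given $x$, and its Jacobian is the conditional covariance. So $q-p$ is bounded by $b$ and is $b^2$-Lipschitz, and one may take $R=3b$. Thus $O(b^2+\log\log(1/\eps))$ maps suffice, whatever the dimension, the number of modes and their weights.

\textbf{Lower bounds:} One family of examples shows that a safeguard is necessary and that the order $R^2$ cannot be lowered. Part (ii) uses the standard fact that a deep valley between modes forces exponentially large distortion.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $\nu=\mathcal N(0,1)$ and $\rho^\mu(x)\propto e^{-x^2/2}\cosh^b x$ with $b\geq1$. Then $p-q=b\tanh$, so Theorem~\ref{thm:global} applies with $R=Cb$.
\begin{enumerate}
\item[(i)] For large $b$, the unshifted map $\Id+\cL(q)^{-1}(p-q)$ is not injective.
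\item[(ii)] Let $T$ be a composition of $n$ $C^2$ diffeomorphisms $S_j$ with $|S_j'|\geq1/2$. If $\|\cG(p,T)-q\|_\infty\leq1$, then $n\geq(b^2-1)/(2\log2)-b-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $(P_th)'=e^{-t}P_th'$. By Step 3 of the proof of Theorem~\ref{thm:schauder}, $v=-b\int_0^\infty e^{-t}P_t\tanh\,dt$. So $v'(0)=-cb$ for an absolute constant $c>0$. If $b>1/c$, the map $\Id+v$ decreases near $0$, although it tends to $\pm\infty$ at $\pm\infty$.

(ii) Let $\rho$ be the density of $T_\sharp\mu$. Since $T$ is monotone and $\mu$ is even, $y_0=T(0)$ is the median of $\rho$. By symmetry we may assume $y_0\geq0$. The score bound gives $\rho(y_0+t)\leq\rho(y_0)e^{t-t^2/2}$ for $t\geq0$. Integrating, $1/2\leq\sqrt{2\pi e}\,\rho(y_0)$. From $\cosh x\geq e^x/2$ we get $\rho^\mu(0)\leq2^be^{-b^2/2}/\sqrt{2\pi}$. Therefore
\[
2^{-n}\leq|T'(0)|=\rho^\mu(0)/\rho(y_0)\leq2^{b+1}e^{(1-b^2)/2}.\qedhere
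\]
\end{proof}

\section{Discussion}
A scalar shift makes SCONE transport converge from every source whose score is at finite H\"older distance from the target score, and it preserves the quadratic final rate. Two directions remain open.

\textbf{One solve per step:} Proposition~\ref{prop:sharp} matches the dependence on $R$ in Theorem~\ref{thm:global}(b). We do not know whether the exponent $3$ in part (a) can be lowered to $2$.

\textbf{Scope of the bounds:} We count exact linear solves. The cost of each solve, and in some applications $R$ itself, may grow with $d$. Our results also require $p-q$ to be bounded, which excludes, for instance, two Gaussians with different covariances. Discretization errors and unbounded residuals would need further estimates.

\end{document}
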